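# A short proof of global convergence for the adaptive Perry conjugate gradient algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The global convergence theorem of Andrei for the symmetrical scaled Perry iteration assumes a bounded level set, a Lipschitz gradient, descent directions, strong Wolfe steps and $\sum 1/\|d_k\|^2=\infty$. It concludes that $\liminf\|g_k\|=0$. We give a short, self-contained proof from two identities for the search direction, under one condition on its parameter. Without any convexity, the condition holds for Andrei's adaptive rule, and also for the Oren–Luenberger and Oren–Spedicato values with the safeguard of that rule removed. For uniformly convex functions it holds for every choice of the parameter. One case in Andrei's paper remains: the memoryless BFGS value on a nonconvex function, with neither safeguard nor restart. There an explicit example shows that the statement is false. Like the original theorem, our results concern the iteration without the acceleration step.

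**Key words:** Unconstrained optimization; conjugate gradient algorithms; Wolfe conditions; Perry direction; memoryless BFGS update; global convergence

**MSC:** 65K05; 90C06; 90C30

## 1. Introduction

Consider the problem

$$\min\{f(x):x\in R^n\},\tag{1.1}$$

where $f$ is continuously differentiable. A conjugate gradient algorithm for (1.1) starts at a point $x_0$ and computes

$$x_{k+1}=x_k+\alpha_kd_k,\qquad \alpha_k>0,\qquad d_0=-g_0,\tag{1.2}$$

where $g_k=\nabla f(x_k)$. We write $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$, and assume that no $g_k$ vanishes. For constants $0<\rho\le\sigma<1$, the Wolfe conditions [1] are

$$f(x_{k+1})\le f(x_k)+\rho\, g_k^Ts_k,\qquad g_{k+1}^Ts_k\ge\sigma\, g_k^Ts_k.\tag{1.3}$$

The strong Wolfe conditions require in addition that

$$|g_{k+1}^Ts_k|\le-\sigma\, g_k^Ts_k.\tag{1.4}$$

Symmetrizing a scaled form of the direction of Perry [2], Andrei [3] based his algorithm ACGSSV on

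$$d_{k+1}=-P_{k+1}g_{k+1},\qquad P_{k+1}=I-\frac{s_ky_k^T+y_ks_k^T}{y_k^Ts_k}+\eta_k\frac{s_ks_k^T}{y_k^Ts_k},\tag{1.5}$$

where $\eta_k$ is a parameter. Related directions are studied by Liu and Xu [4] and by Yao and Ning [5].

The main convergence theorem of [3] is its Theorem 4.2. It assumes a bounded level set and a Lipschitz gradient, and concerns the iteration (1.2), (1.5) with descent directions and strong Wolfe steps. It asserts that

$$\sum_{k\ge0}\frac1{\|d_k\|^2}=\infty\quad\Longrightarrow\quad\liminf_{k\to\infty}\|g_k\|=0.\tag{1.6}$$

The acceleration step of ACGSSV is not part of that statement, and we do not consider it.

For two-term directions, (1.6) is due to Dai, Han, Liu, Sun, Yin and Yuan [6]. The proof in [3] follows their pattern, and controls the third term of the direction by a chain of norm estimates. These use uniform convexity, which is not among the hypotheses. Moreover, inequality (4.15) of [3] requires the Lipschitz constant $L$ to be smaller than the convexity constant $\mu$, whereas $\mu\le L$ always.

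In this paper the third term is cancelled instead of estimated. Reflecting the gradient in the hyperplane orthogonal to $s_k$ removes both terms of (1.5) whose numerators contain $y_k$. The resulting proof uses no convexity, no upper bound on $\|d_k\|$ and no eigenvalues.

The other ingredients are classical. We use the line search estimate of Wolfe [1] and Zoutendijk [7], and the completion of a square due to Hager and Zhang [8], which also appears in [3, Theorem 3.1]. For the safeguarded rule alone these two suffice, and we claim no novelty for combining them. The idea of using the slopes at two consecutive iterations comes from [6]. Our contribution is the reflection identity, which lets one short argument treat the safeguarded and unsafeguarded parameters together, and a counterexample for the case it leaves out.

Section 2 recalls the parameter rules and proves the two identities. Section 3 contains the convergence proof and its consequences. Section 4 presents the counterexample.

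## 2. The symmetrical scaled Perry search direction

**Choice of the parameter.** Suppose that $y_k^Ts_k>0$, as is the case after any Wolfe step along a descent direction. Put

$$a_k=\frac{\|s_k\|^2\|y_k\|^2}{(y_k^Ts_k)^2}\ge1,\qquad b_k=\frac{y_k^Ts_k}{\|s_k\|^2},\qquad \omega_k=a_kb_k=\frac{\|y_k\|^2}{y_k^Ts_k}.$$

In [3] a scaling $t_k>0$ of the memoryless BFGS update produces the value $\bar\eta_k=1+t_k(\omega_k-b_k)+b_k$. Three scalings are considered there: $t_k=1$, the scaling $t_k=1/b_k$ of Oren and Luenberger [9], and the scaling $t_k=1/\omega_k$ of Oren and Spedicato [10]. They give, respectively,

$$\eta_k^1=1+\omega_k,\qquad \eta_k^{OL}=a_k+b_k,\qquad \eta_k^{OS}=2-\frac1{a_k}+b_k.\tag{2.1}$$

The algorithm ACGSSV uses the safeguarded adaptive rule

$$\eta_k=\max\{\bar\eta_k,\,2\omega_k\}.\tag{2.2}$$

Theorem 4.2 of [3] does not specify which rule is meant, so we treat all of them.

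**Two identities.** In the next proposition we write $g=g_{k+1}$ and $d=d_{k+1}$, drop the index $k$ elsewhere, and set

$$u=\frac{s}{\|s\|},\qquad \delta=\frac{s^Tg}{y^Ts},\qquad e=\frac{(s^Tg)^2}{y^Ts}\ge0.$$

**Proposition 2.1.** *If $y^Ts>0$, then for every real $\eta$ the direction (1.5) satisfies*

$$-g^Td=\tfrac12\|g\|^2+\tfrac12\|g-2\delta y\|^2-(2\omega-\eta)e,\tag{2.3}$$

$$-g^Td+2(u^Tg)(u^Td)=\|g\|^2-\eta e.\tag{2.4}$$

**Proof.** By (1.5), $d=-(g-\delta y)+\beta s$ with $\beta=y^Tg/y^Ts-\eta\delta$. The vector $g-\delta y$ is orthogonal to $s$, so $u^Td=\beta\|s\|$. Hence

$$-g^Td=\|g\|^2-2\delta\,y^Tg+\eta e,\qquad (u^Tg)(u^Td)=\delta\,y^Tg-\eta e.\tag{2.5}$$

Since $\delta^2\|y\|^2=\omega e$, completing the square in the first equality gives (2.3). Adding twice the second equality to the first gives (2.4). ■

The left side of (2.4) is $-(Rg)^Td$, where $R=I-2uu^T$ is the reflection mentioned in the introduction. In the product $RP_{k+1}$, the terms $sy^T$ and $ys^T$ have opposite signs, so they cancel in the quadratic form. Some three-term methods, such as that of Zhang, Zhou and Li [11], build this cancellation into the direction. Here it occurs only in the proof.

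Proposition 2.1 also contains the descent results of [3], namely its Theorems 3.1, 4.3 and 4.4. Identity (2.3) holds with any vector in place of $g$. Thus $\eta\ge2\omega$ implies that $P_{k+1}-\frac12I$ is positive semidefinite, so $P_{k+1}$ is nonsingular and $g^Td\le-\frac12\|g\|^2$. After an exact line search, $\delta=e=0$ and $g^Td=-\|g\|^2$. (The strict inequality printed in Theorem 4.3 of [3] should be this equality.)

## 3. Global convergence analysis

We work under the *assumptions* of [3]:

(i) *The set $S=\{x:f(x)\le f(x_0)\}$ is bounded.*

(ii) *The gradient $\nabla f$ is Lipschitz continuous, with constant $L$, on a neighborhood of $S$.*

By (i), $S$ is compact and $f$ is bounded below. Wolfe steps along descent directions keep the iterates in $S$, so $\|y_k\|\le L\|s_k\|$.

**Theorem 3.1.** *Suppose that (i) and (ii) hold, that the directions in (1.2), (1.5) are descent directions, and that the steps satisfy the strong Wolfe conditions. If there is a constant $C$ such that*

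$$\min\{\eta_k,\;2\omega_k-\eta_k\}\le C\quad\text{for all }k,\tag{3.1}$$

*then (1.6) holds.*

**Proof.** Put $\tau_k=-g_k^Ts_k>0$ and $c_k=\tau_k/\|s_k\|=-g_k^Td_k/\|d_k\|$. By (1.3) and (ii),

$$\rho\tau_k\le f(x_k)-f(x_{k+1}),\qquad (1-\sigma)\tau_k\le y_k^Ts_k\le L\|s_k\|^2.\tag{3.2}$$

The first inequality gives $\sum\tau_k<\infty$. The second gives $c_k^2\le L\tau_k/(1-\sigma)$ and, together with (1.4), $e_k\le\tau_k/(1-\sigma)$. Therefore

$$\sum c_k^2<\infty,\qquad e_k\to0.\tag{3.3}$$

By (1.4), $|u_k^Tg_{k+1}|\le c_k$. So the left sides of (2.3) and (2.4) are both at most $(c_{k+1}+2c_k)\|d_{k+1}\|$. By (3.1), at least one of the two right sides is at least $\frac12\|g_{k+1}\|^2-Ce_k$. Hence

$$\tfrac12\|g_{k+1}\|^2\le(c_{k+1}+2c_k)\|d_{k+1}\|+Ce_k.\tag{3.4}$$

Suppose that $\|g_k\|\ge\gamma>0$ for all large $k$. Since $e_k\to0$, inequality (3.4) gives

$$\frac1{\|d_{k+1}\|}\le\frac4{\gamma^2}(c_{k+1}+2c_k)$$

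for all large $k$. By (3.3), $\sum1/\|d_k\|^2<\infty$. This proves (1.6). ■

It remains to check (3.1) for the rules of Section 2. As in [3], we call $f$ *uniformly convex* on $S$ if, for some $\mu>0$,

$$(\nabla f(x)-\nabla f(z))^T(x-z)\ge\mu\|x-z\|^2\quad\text{for all }x,z\in S.$$

**Theorem 3.2.** *Suppose that (i) and (ii) hold, that the directions in (1.2), (1.5) are descent directions, and that the steps satisfy the strong Wolfe conditions. Then (1.6) holds in each of the following cases:*

(a) *$\eta_k$ is given by the adaptive rule (2.2), with any scaling $t_k$;*

(b) *$\eta_k=\eta_k^{OL}$ or $\eta_k=\eta_k^{OS}$;*

(c) *$f$ is uniformly convex on $S$, and the $\eta_k$ are arbitrary real numbers.*

*In case (a), descent is automatic and the Wolfe conditions (1.3) suffice.*

**Proof.** (a) Here $2\omega_k-\eta_k\le0$, so (3.1) holds. For the last assertion, (2.3) shows inductively that each direction is a descent direction and that $\frac12\|g_{k+1}\|^2\le c_{k+1}\|d_{k+1}\|$. This replaces (3.4), and the proof of $\sum c_k^2<\infty$ used only (1.3).

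(b) Since $b_k\le L$, we have $\eta_k^{OS}\le2+L$. If $b_k\le1/2$, then $2\omega_k\le a_k\le\eta_k^{OL}$. If $b_k>1/2$, then $a_k\le L^2/b_k^2\le4L^2$, so $\eta_k^{OL}\le4L^2+L$.

(c) The minimum in (3.1) is at most the mean $\omega_k$ of its two entries, and $\omega_k\le L^2/\mu$. ■

For *uniformly convex functions*, the series in (1.6) diverges automatically. The next statement includes Theorem 4.1 of [3].

**Theorem 3.3.** *Suppose that (i) and (ii) hold and that $f$ is uniformly convex on $S$. Let $\eta_k$ be one of the values (2.1), with or without the safeguard (2.2). If the directions in (1.2), (1.5) are descent directions and the steps satisfy (1.3), then $\{d_k\}$ is bounded. If, in addition, (1.4) holds or the safeguard is used, then $x_k$ converges to the unique minimizer of $f$.*

**Proof.** We have $\mu\le b_k\le L$ and $1\le a_k\le L^2/\mu^2$, so $|\eta_k|$ is bounded. By (1.5), $\|P_{k+1}\|\le1+(2L+|\eta_k|)/\mu$. As $\nabla f$ is bounded on $S$, the directions are bounded.

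Under the additional hypothesis, Theorem 3.2 shows that a subsequence of $\{x_k\}$ tends to a stationary point $x^*\in S$. By uniform convexity, $x^*$ is the only stationary point in $S$, so it is the unique minimizer. The decreasing sequence $f(x_k)$ then tends to $f(x^*)$, and every limit point of $\{x_k\}$ equals $x^*$. ■

**Remark 3.1 (restarts).** Steps with $d_{k+1}=-g_{k+1}$ may be inserted freely in Theorems 3.1–3.3, because for them $\|g_{k+1}\|^2=c_{k+1}\|d_{k+1}\|$.

Suppose, as in ACGSSV, that such a step is taken whenever Powell's test [12] $|g_{k+1}^Tg_k|>0.2\|g_{k+1}\|^2$ is met. Then Theorem 3.1 holds even without (3.1). Indeed, at every other step $0\le y^Tg\le1.2\|g\|^2$, while (1.4) gives $\delta\le1/2$. Adding the two equalities (2.5) yields

$$0.4\|g_{k+1}\|^2\le(c_{k+1}+c_k)\|d_{k+1}\|,$$

which replaces (3.4).

**Remark 3.2 (exact line search).** If $\alpha_k$ minimizes $f$ along the ray, then (1.6) holds under (i) and (ii) for arbitrary $\eta_k$. In this case $\|g_k\|^2=c_k\|d_k\|$, so it is enough to show that $\sum c_k^2<\infty$. Fix $0<\rho<\sigma<1$. A continuously differentiable function that is bounded below admits a Wolfe step along any descent direction [13, Lemma 3.1]. By (3.2), that step lowers $f$ by at least $\rho(1-\sigma)c_k^2/L$, and the exact step lowers it at least as much.

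## 4. A counterexample for the memoryless BFGS parameter

Only one case of (2.1) and (2.2) is left: the value $\eta_k^1$ on a function that is not uniformly convex, with no safeguard and no restarts. We show that (1.6) can fail there, so condition (3.1) cannot be deleted from Theorem 3.1. This section is not needed for the proofs above.

Planar examples of nonconvergence for conjugate gradient and BFGS methods were given by Powell [14] and Dai [15], and recently by Diao [16] for arbitrary Wolfe constants. From [14, 15] we borrow the idea of iterates that cycle towards a line, and from [15] that of an objective linear in one variable. However, a sequence whose steps all satisfy $g_{k+1}^Ts_k=0$ has $\|g_k\|^2=c_k\|d_k\|$, so it cannot violate (1.6). Our example therefore overshoots at every second step.

**Theorem 4.1.** *Let $0<\rho\le1/16$ and $1/2\le\sigma<1$. There are a function $f\in C^2(R^2)$ satisfying (i) and (ii), and a sequence (1.2), (1.5) with $\eta_k=\eta_k^1$, descent directions and strong Wolfe steps, such that*

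$$\sum_{k\ge0}\frac1{\|d_k\|^2}=\infty\qquad\text{and}\qquad\|g_k\|\ge\frac12\quad\text{for all }k.$$

**Proof.** Choose a smooth, even function $h$ of compact support with

$$h(1)=h'(1)=1,\qquad h(3)=h'(3)=-2,\qquad h(5)=h'(5)=-\tfrac12,$$

and let

$$f(p,q)=q\,h(p)+\max\{0,\;p^2+q^2-36\}^3.$$

This function is $C^2$ and coercive, so (i) and (ii) hold. All the points below lie in the disc of radius 6, where $\nabla f=(qh'(p),h(p))$.

For $j\ge0$, write $\varepsilon=(-1)^j$, $\theta=3^{-j}$ and $w_j=(3\varepsilon,-\theta)$. Define the points $x_k$ by the following table. Its other entries follow by substitution.

| $k$ | $x_k$ | $f(x_k)$ | $g_k$ | $s_k$ | $-g_k^Ts_k$ | $g_{k+1}^Ts_k$ |
|---|---|---|---|---|---|---|
| $0$ | $(-3,-1)$ | $2$ | $(-2,-2)$ | $(2,2)$ | $8$ | $0$ |
| $2j+1$ | $(-\varepsilon,\theta)$ | $\theta$ | $(-\varepsilon\theta,1)$ | $2w_j$ | $8\theta$ | $4\theta$ |
| $2j+2$ | $(5\varepsilon,-\theta)$ | $\theta/2$ | $(\varepsilon\theta/2,-1/2)$ | $-\frac43w_j$ | $8\theta/3$ | $0$ |

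The decreases of $f$ in the three rows are $1$, $\theta/2$ and $\theta/6$. Hence every $s_k$ is a descent step satisfying (1.3) and (1.4). Clearly $\|g_k\|\ge1/2$.

It remains to show that each $d_k$ is a positive multiple of $s_k$. For $k=0$ we have $d_0=-g_0=s_0$.

Let $k=2j$. Since $g_{k+1}^Ts_k=0$, formula (1.5) gives $y_k^Td_{k+1}=0$ and $g_{k+1}^Td_{k+1}<0$. The vector $y_k$ equals $(1,3)$ if $j=0$, and $(\varepsilon\theta/2,\,3/2)$ if $j\ge1$. In both cases it is nonzero and orthogonal to $w_j$. In the plane, $d_{k+1}$ is therefore a multiple of $w_j$. The multiple is positive, because $g_{k+1}^Tw_j=-4\theta<0$.

Let $k=2j+1$. Then $g_{k+1}=-g_k/2=y_k/3$. With $\eta_k=1+\omega_k$, formula (1.5) gives $P_{k+1}y_k=s_k$. Thus

$$d_{k+1}=-\tfrac13s_k=-\tfrac23w_j=\tfrac12s_{k+1}.$$

In particular $\|d_{2j+2}\|\le\frac23\sqrt{10}$ for every $j$, so the series diverges. ■

The range of constants in Theorem 4.1 includes the values $\rho=10^{-4}$ and $\sigma=0.8$ used in [3]. The example does not apply to ACGSSV as implemented. By Theorem 3.2 and Remark 3.1, either the safeguard or Powell's restart excludes it.

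## 5. Conclusions

Under (i) and (ii), with descent directions and strong Wolfe steps, the convergence theorem of [3] reduces to inequality (3.4). That inequality follows from two inner products of the search direction, one with the new gradient and one with the last step.

The argument proves (1.6) for the adaptive rule and for the Oren–Luenberger and Oren–Spedicato values on general functions. It proves (1.6) for every parameter on uniformly convex functions, or when Powell's restart is used. For the memoryless BFGS value with neither safeguard nor restart, (1.6) fails on a nonconvex function of two variables.
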